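\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\NS}{\mathcal N}
\newcommand{\PS}{\mathcal P}
\newcommand{\DS}{\mathcal D}
\newcommand{\FF}{\mathcal F}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\OP}{O_{\mathsf P}}
\newcommand{\oP}{o_{\mathsf P}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rbd}{rbd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
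\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Multiplier selection by stochastic inertial\\ primal-dual algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A composite problem with overlapping penalties often has many dual solutions, and not
all of them certify the structure of the primal solution. We ask which one a stochastic
inertial primal-dual algorithm returns. The gradient errors are orthogonal to the dual
solution set. Nevertheless, if they have size $n^{-a}$ with $a\geq1$, we prove that the
dual limit lies almost surely in the relative interior of that set. This holds in finite
dimension, under an error bound, for arbitrary convex penalties composed with surjective
maps, and mini-batch sampling supplies enough randomness. The exponent $1$ is sharp: for
every $a\in\left]1/2,1\right[$ the errors can drive a nuclear norm problem to a
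degenerate multiplier. For polyhedral and group norms every $a>1/2$ is allowed.
\end{abstract}

\section{Introduction}
Primal-dual splitting methods return a multiplier together with a minimizer, and in
regularized learning the multiplier carries information of its own. In the overlapping
group lasso, a block of the multiplier lying strictly inside its ball proves that the
corresponding group vanishes, whereas a block on the sphere is inconclusive. Overlaps
make the multiplier nonunique. The multipliers in the relative interior of the dual
solution set $\DS$ certify every group that can be certified.

Euclidean splitting methods have no reason to find such points. Their local analysis
commonly assumes that the limit is nondegenerate \cite{LFP}, an assumption reported to
hold very rarely in linear programming \cite{LY}. Recent results on identification
dispense with it \cite{DILY,FI,LY}, but the limit remains degenerate. The methods known
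to reach the relative interior rely on a barrier or a similar change of geometry: see
\cite{GY} for linear programs, \cite{BJV} for the generalized lasso, and \cite{DY} for a
log-det primal-dual method for semidefinite programs.

In this paper we consider the two classes of stochastic inertial primal-dual algorithms
of Rosasco, Villa and V\~u \cite{RVV}. When the variances of the gradient errors are
summable, the iterates converge to a random solution. Neither \cite{RVV} nor, to our
knowledge, the later theory \cite{CM,CP} says where in the solution set this limit lies.
One might expect the errors to be irrelevant to the choice of the multiplier, since they
enter only the primal equation and are exactly orthogonal to $\DS$ in the metric of the
algorithm. Our main result is that errors of size $n^{-a}$, $a\geq1$, place the limit in
the relative interior of $\DS$ with probability one. For $a<1$ this is false. Thus the
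schedule $1/n$ used in the experiment of \cite{RVV} is the critical one.

Three features of the result should be noted: 1) the problem and the algorithm are
unchanged, and the penalties need not be polyhedral; 2) it is not a genericity statement,
because the law of the multiplier can have atoms; 3) it is \emph{larger} errors that
destroy the conclusion. The last point reverses the familiar situation in stochastic
approximation \cite{Kar,Pem}, where a degenerate equilibrium is avoided if there is enough
variance in the direction of escape. Here that variance is zero. The errors act on $\DS$
only through the proximity operators, which produce a first order push away from the
boundary and a second order drift that may point towards it.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:fb} contains a selection
theorem for the preconditioned forward-backward method, which is applied to the two
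primal-dual classes in Section~\ref{sec:pd}. Section~\ref{sec:ex} gives the
counterexamples. The proofs are collected in the Appendix.

\section{Setting}\label{sec:setting}
All spaces are Euclidean, and $\ri$ and $\rbd$ denote relative interior and relative
boundary. We write $X_n=\OP(c_n)$ if $(X_n/c_n)$ is bounded in probability, and
$X_n=\oP(c_n)$ if it tends to zero in probability. Let $F\colon\HH\to\mathbb R$ be convex
with $(1/\beta)$-Lipschitz gradient. Let $f$ on $\HH$ and $g_k$ on $\GG_k$ be proper,
convex and lower semicontinuous, and let $D_k\colon\HH\to\GG_k$ be linear. The problem is
\begin{equation}\label{e:prob}
\underset{w\in\HH}{\text{minimize}}\quad F(w)+f(w)+\sum_{k=1}^m g_k(D_kw).
\end{equation}

\subsection{The associated monotone inclusion}
Put $\GG=\GG_1\times\dots\times\GG_m$, $Dw=(D_kw)_k$, $g(v)=\sum_kg_k(v_k)$, and
\begin{equation}\label{e:AB}
A(w,v)=\big(\partial f(w)+D^*v\big)\times\big(\partial g^*(v)-Dw\big),\qquad
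B(w,v)=(\nabla F(w),0).
\end{equation}
We assume that the set $S$ of zeros of $A+B$ is nonempty. It is the set of saddle points
of the Lagrangian, hence a product $\PS\times\DS$ of closed convex sets. We use the
standard error bound
\begin{equation}\label{e:EB}
(\forall R>0)(\exists C>0)\qquad
\|z\|\leq R,\ x\in(A+B)z\ \Longrightarrow\ \dist(z,S)\leq C\|x\|.
\end{equation}

\subsection{Structured sparsity and nondegenerate multipliers}
Fused lasso, group lasso and OSCAR can be written with $f=0$ and with each $D_k$ equal to
the identity, a difference of two coordinates, or the restriction to a group
\cite[Section~2.1]{RVV}. Each $D_k$ is then surjective, although $D$ usually is not.
If $f=0$ and $\PS=\{\bar w\}$, then
\[
\DS=\{v\in\partial g(D\bar w):D^*v=-\nabla F(\bar w)\},
\]
and $v\in\DS$ is called \emph{nondegenerate} if $v\in\ri\partial g(D\bar w)$. If one
multiplier is nondegenerate, so is every point of $\ri\DS$. The following known types of
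sufficient conditions for \eqref{e:EB} cover our applications (compare \cite{Rob,ZS}).

\begin{proposition}\label{p:EB}
The error bound \eqref{e:EB} holds in each of the following cases.
\begin{enumerate}
\item[(i)] $F$ is quadratic or linear, and $f,g_1,\dots,g_m$ are polyhedral.
\item[(ii)] $F$ is strongly convex, $f=0$, each $g_k$ is a positive multiple of a
Euclidean norm or of a nuclear norm (on rectangular or symmetric matrices), and a
nondegenerate multiplier exists.
\end{enumerate}
\end{proposition}

\section{The limit of the stochastic inertial forward-backward method}\label{sec:fb}
In this section $A$ is any maximally monotone operator on a space $\KK$, $B$ is
cocoercive, and the set $S$ of zeros of $A+B$ is nonempty.

\begin{algorithm}\label{a:fb}
Let $U$ be self-adjoint and positive definite, and suppose that $UB$ is $\mu$-cocoercive,
with $\mu>1/2$, for the scalar product $\scal{U^{-1}\cdot}{\cdot}$. Let $(\alpha_n)$ be a
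summable sequence in $[0,1]$, fix $z_{-1}=z_0\in\KK$, and iterate
\begin{equation}
\left\lfloor\begin{array}{l}
y_n=z_n+\alpha_n(z_n-z_{n-1})\\
z_{n+1}=J_{UA}\big(y_n-U(By_n+\sigma_n\xi_n)\big).
\end{array}\right.
\end{equation}
\end{algorithm}

\begin{assumption}\label{as:noise}
The numbers $\sigma_n$ are positive and $n^a\sigma_n$ has a finite positive limit, where
$a>1/2$. The vector $\xi_n$ takes values in a subspace $\NS$ of $\KK$ and is
$\FF_{n+1}$-measurable, for a filtration $(\FF_n)$. Moreover:
\begin{enumerate}
\item $\E[\xi_n|\FF_n]=0$ and $\E[\|\xi_n\|^2|\FF_n]\leq C(1+\|y_n\|^2)$ for a constant $C$.
\item For every nonempty open subset $O$ of $\NS$,
$\liminf_n\PP(\xi_n\in O|\FF_n)>0$ a.s.
\end{enumerate}
\end{assumption}

Suppose that $S=S_1+S_2$, where $S_1,S_2$ are closed and convex and the subspaces
$L_i=\operatorname{span}(S_i-S_i)$ are orthogonal for $\scal{U^{-1}\cdot}{\cdot}$. Each
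$s\in S$ then decomposes uniquely as $s^1+s^2$ with $s^i\in S_i$. The contribution of the
operators to a step taken from $y$ with error $e$ is
\[
\Phi(y,e)=U^{-1}(y-z^+)-e\in Az^++By,\qquad\text{where }z^+=J_{UA}\big(y-U(By+e)\big).
\]
We say that \emph{the errors reach the boundary of $S_2$} if there is $s^\circ\in\ri S_2$
with the following property. For every $R$ there is $c>0$ such that, for all
$s\in S_1+\rbd S_2$ with $\|s\|\leq R$ and all $t\in\left]0,c\right]$,
\begin{equation}\label{e:reach}
(\exists e\in\NS)\qquad\|e\|\leq t\quad\text{and}\quad
\scal{\Phi(s,e)}{s^2-s^\circ}\geq ct .
\end{equation}

\begin{theorem}\label{t:fb}
Consider Algorithm~\ref{a:fb} under \eqref{e:EB} and Assumption~\ref{as:noise}. Then $z_n$
converges a.s.\ to an $S$-valued random variable $\bar z$, and the following hold.
\begin{enumerate}
\item[(i)] If $L_1\cap\NS^\perp=\{0\}$, then $\bar z^1\in\ri S_1$ a.s.
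\item[(ii)] If $L_2\subset\NS^\perp$, then $\dist(z_n,S_1+\bar z^2)=\OP(n^{-a}+n^{1-2a})$.
\item[(iii)] If the errors reach the boundary of $S_2$ and
$\dist(z_n,S_1+\bar z^2)=\OP(n^{-a})$, then $\bar z^2\in\ri S_2$ a.s.
\end{enumerate}
\end{theorem}

Part (i) concerns the directions that receive noise, and adapts the comparison with the
remaining variance used in \cite{Kar,Pem}. The main content is in (ii) and (iii), which
combine when $a\geq1$. By (ii), an iterate converging to the boundary stays within one
error of it. By \eqref{e:reach}, it is then pushed inwards at a positive fraction of the
steps, and this is more than Fej\'er monotonicity permits. The last step rests on the
classical idea that Fej\'er monotonicity with respect to relative interior points limits
the motion parallel to the set (see \cite{BDM}).

\section{Special cases: primal-dual algorithms}\label{sec:pd}
Let $V$ and $W_1,\dots,W_m$ be self-adjoint and positive definite, put $W=\diag(W_k)$, and
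suppose that $\varkappa=\|W^{1/2}DV^{1/2}\|<1$. We apply Algorithm~\ref{a:fb} to
\eqref{e:AB} with the two preconditioners of \cite{RVV}, without
relaxation.\footnote{We write the iterations that these preconditioners define. The
formulas displayed in \cite{RVV} differ by an omitted $\prox_f$ in the dual step of the
first class and an omitted $V$ in the last step of the second.} We write $z_n=(w_n,v_n)$
and $y_n=(\hat w_n,\hat v_n)$. Only the gradient is random: $\NS=\HH\times\{0\}$, which we
identify with $\HH$, and
\[
r_n=\nabla F(\hat w_n)+\sigma_n\xi_n .
\]

\begin{remark}\label{r:batch}
Assumption~\ref{as:noise} holds for i.i.d.\ centered nondegenerate Gaussian $\xi_n$. It
also holds for mini-batches. Let $F=\E[\ell(\zeta,\cdot)]$, where the gradients
$\nabla\ell(\zeta,\cdot)$ are uniformly Lipschitz and square integrable, with positive
definite covariance at the points of $\PS$. Let $r_n$ be the average of
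$N_n=\lceil(n+1)^{2a}\rceil$ fresh sample gradients, and $\sigma_n=N_n^{-1/2}$.
Condition~1 is clear, and it alone gives $\hat w_n\to\bar w\in\PS$ (Lemma~\ref{l:est}).
Changing the point of evaluation from $w$ to $w'$ changes $\xi_n$ by $O(\|w-w'\|)$ in
$L^2$. By the central limit theorem, the conditional law of $\xi_n$ therefore converges
a.s.\ to a nondegenerate Gaussian law, which gives Condition~2.
\end{remark}

The restriction $a\geq1$ can be lifted for penalties satisfying
\begin{equation}\label{e:pen}
\text{each $g_k$ is polyhedral or is the support function of a strictly convex body.}
\end{equation}
Every $\ell^q$ norm, $1\leq q\leq\infty$, is of this kind. The nuclear norm is not.

\subsection{First class}
This class extends the methods of \cite{Con,Vu}. It corresponds to
$U^{-1}(w,v)=(V^{-1}w-D^*v,\,W^{-1}v-Dw)$.

\begin{algorithm}\label{a:1}
Suppose that $\|V\|<2\beta(1-\varkappa^2)$, and iterate
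\[
\left\lfloor\begin{array}{l}
w_{n+1}=\prox_f^{V^{-1}}\big(\hat w_n-V(r_n+D^*\hat v_n)\big)\\
v_{k,n+1}=\prox_{g_k^*}^{W_k^{-1}}\big(\hat v_{k,n}+W_kD_k(2w_{n+1}-\hat w_n)\big),
\quad k=1,\dots,m.
\end{array}\right.
\]
\end{algorithm}

\begin{theorem}\label{t:1}
Consider Algorithm~\ref{a:1} under \eqref{e:EB} and Assumption~\ref{as:noise}. Then
$(w_n,v_n)$ converges a.s.\ to some $(\bar w,\bar v)\in\PS\times\DS$, and the following hold.
\begin{enumerate}
\item[(i)] $\bar w\in\ri\PS$ a.s., and $\|v_n-\bar v\|=\OP(n^{-a}+n^{1-2a})$.
\item[(ii)] Let $f=0$ and let every $D_k$ be surjective. If $a\geq1$, or if \eqref{e:pen}
holds, then $\bar v\in\ri\DS$ a.s.\ and $\|v_n-\bar v\|=\OP(n^{-a})$.
\item[(iii)] Let $g$ be the indicator function of a point. If $a\geq1$, or if $f$ is
polyhedral, then $\bar v\in\ri\DS$ a.s.\ and $\|v_n-\bar v\|=\OP(n^{-a})$.
\end{enumerate}
\end{theorem}

\paragraph{The Chambolle--Pock algorithm for linear programs.}
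Consider a solvable program $\min\{\scal cw:Dw=b,\ w\geq0\}$. Run the method of \cite{ChP},
with the cost $c+(n+1)^{-a}\xi_n$ at step $n$, where $a>1/2$ and the $\xi_n$ are
independent standard Gaussian vectors. By Proposition~\ref{p:EB}(i) and
Theorem~\ref{t:1}(i) and (iii), the limit lies a.s.\ in $\ri\PS\times\ri\DS$. A strictly
complementary pair always exists \cite{GT}, and a nonnegative affine function that is
positive somewhere on a convex set is positive on its relative interior. Hence the limit
is a.s.\ a strictly complementary solution of the unperturbed program.

\subsection{Second class}
This class extends the method of \cite{LV}. Here $f=0$ and
$U^{-1}=\diag(V^{-1},\,W^{-1}-DVD^*)$.

\begin{algorithm}\label{a:2}
Suppose that $\|V\|<2\beta$, and iterate
\[
\left\lfloor\begin{array}{l}
v_{k,n+1}=\prox_{g_k^*}^{W_k^{-1}}\big(\hat v_{k,n}+W_kD_k(\hat w_n-V(r_n+D^*\hat v_n))\big),
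\quad k=1,\dots,m\\
w_{n+1}=\hat w_n-V(r_n+D^*v_{n+1}).
\end{array}\right.
\]
\end{algorithm}

\begin{theorem}\label{t:2}
Under \eqref{e:EB} and Assumption~\ref{as:noise}, Algorithm~\ref{a:2} converges a.s.\ to
some $(\bar w,\bar v)\in\PS\times\DS$, and statements (i) and (ii) of Theorem~\ref{t:1}
hold for it.
\end{theorem}

\paragraph{Overlapping groups and low rank.}
In the situation of Proposition~\ref{p:EB}(ii), with surjective $D_k$ and $a\geq1$, both
classes converge a.s.\ to a nondegenerate multiplier. Nondegeneracy of the limit thus
follows from the existence of one nondegenerate multiplier. Under the conditions of
Remark~\ref{r:batch}, batches of size $n^2$ suffice. For the group lasso,
$g_k=\lambda_k\|\cdot\|$, batches of size $n^{1+\varepsilon}$ suffice, and a.s.
\[
\{k:\|v_{k,n}\|<\lambda_k\}=\{k:D_k\bar w=0\}\qquad\text{for all large }n.
\]
Indeed, if $D_k\bar w=0$, nondegeneracy means $\|\bar v_k\|<\lambda_k$. Otherwise the
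normal vectors to the ball produced by the dual steps tend to $D_k\bar w\neq0$, so that
$v_{k,n}$ is eventually on the sphere. These conclusions are qualitative: we do not
bound the distance from $\bar v$ to $\rbd\DS$ from below.

\section{Examples}\label{sec:ex}
In all the examples $\alpha_n=0$, and the $\xi_n$ are independent standard Gaussian
vectors. Except in the last one, we use Algorithm~\ref{a:2} with $V=\Id$ and $W=\Id/4$.

\paragraph{Exact gradients, and atoms.}
Let $F(w)=\frac12(w-\frac52)^2$, $g_1=|\cdot|$, $g_2=2|\cdot|$ and $D_1=D_2=1$. Then $\DS$
is the segment from $(\frac12,2)$ to $(1,\frac32)$. With exact gradients and $v_0=0$, the
two dual coordinates are nondecreasing and $v_{1,n}=\min\{1,v_{2,n}\}$, so the limit is the
degenerate endpoint $(1,\frac32)$. With errors, and any $a>1/2$, the limit is a.s.\ not an
endpoint. If $v_0=(\frac34,\frac74)$ and all errors are smaller than $\frac12$ in absolute
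value, no projection is ever active and $\bar v=v_0$. So the law of $\bar v$ can have atoms.

\paragraph{The exponent $1$ is sharp.}
On symmetric $2\times2$ matrices with the Frobenius norm, consider the low rank and sparse
denoising problem
\begin{equation}\label{e:nuc}
\underset{w}{\text{minimize}}\quad\tfrac12\|w-\diag(2,0)\|^2+\|w\|_*+\tfrac12|w^{22}|,
\end{equation}
with $D_1=\Id$ and $D_2w=w^{22}$. Here
\[
\PS=\{\diag(1,0)\},\qquad\DS=\{(\diag(1,-p),p):|p|\leq\tfrac12\}.
\]
A multiplier is nondegenerate exactly when $|p|<\frac12$. Hence \eqref{e:EB} holds, and for
$a\geq1$ the limit is a.s.\ nondegenerate, from every starting point. Let $z^*$ be the
degenerate solution with $p=\frac12$.

\begin{proposition}\label{p:sharp}
In \eqref{e:nuc}, let $\frac12<a<1$, $\sigma_n=(n+n_0)^{-a}$ and
$\|z_0-z^*\|\leq n_0^{-a}$. Then $\PP(\bar z=z^*)\to1$ as $n_0\to\infty$, uniformly in $z_0$.
\end{proposition}

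The starting point may itself be a nondegenerate solution. What carries it to $z^*$ is a
noise-induced drift along a set of equilibria, a mechanism well known for smooth dynamics
\cite{Kat}.

\paragraph{The term $f$ can absorb the errors.}
Let $F(w)=w^2/2$, $f=2|\cdot|$, $g=|\cdot|$ and $D=1$, so that $\DS=[-1,1]$. Started from
$(0,1)$, Algorithm~\ref{a:1} does not move while $|\sigma_n\xi_n|\leq1$, and with positive
probability it never moves. Thus the hypothesis $f=0$ cannot be dropped from
Theorem~\ref{t:1}(ii). It can always be arranged by treating $f$ as one more $g_k$.

\appendix
\section{Proofs}
The letters $c,C$ denote positive deterministic constants that may change from line to line.

Until the end of the proof of Theorem~\ref{t:fb} we take $U=\Id$. This amounts to using the
scalar product $\scal{U^{-1}\cdot}{\cdot}$ and multiplying $A,B,\xi_n,\NS,\Phi$ by $U$,
which preserves all the hypotheses and the pairings $\scal{\Phi}{h}$. The map $\Phi$ is
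Lipschitz, and $\Phi(s,0)=0$ for $s\in S$. Since $z^+=y-e-\Phi(y,e)$,
\begin{equation}\label{e:res}
\Phi(y,e)+Bz^+-By\in(A+B)z^+\quad\text{has norm at most }C(\|\Phi(y,e)\|+\|e\|).
\end{equation}
In particular, \eqref{e:EB} gives
\begin{equation}\label{e:EB2}
\dist(y,S)\leq C\|\Phi(y,0)\|\quad\text{for $y$ in a bounded set.}
\end{equation}
Let $s_n$ be the projection of $z_n$ onto $S$, and set
\begin{gather*}
e_n=\sigma_n\xi_n,\quad\Phi_n=\Phi(y_n,e_n),\quad d_n=\|z_n-s_n\|,\quad
\delta_n=\|z_n-z_{n-1}\|,\quad\rho_n=(n+1)^{1/2-a},\\
I_n=\sum_{k\geq n}\alpha_k\delta_k,\qquad M_n=\sum_{k\geq n}e_k,\qquad
T_n=\sum_{k\geq n}\Phi_k .
\end{gather*}
Both $\sum_{k\geq n}\sigma_k^2$ and $n\sigma_n^2$ are of order $\rho_n^2$. By cocoercivity,
$B$ takes a single value $B_*$ on $S$. Put $G_n=By_n-B_*$ and
$H_n=\Phi_n-G_n\in Az_{n+1}+B_*$. For $s\in S$, monotonicity and cocoercivity give
\[
\gamma_n(s):=\scal{H_n}{z_{n+1}-s}+\scal{G_n}{y_n-s}\geq\mu\|G_n\|^2 .
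\]
Moreover,
\begin{equation}\label{e:gam}
\gamma_n(s)-\gamma_n(s')=\scal{\Phi_n}{s'-s}\qquad(s,s'\in S).
\end{equation}

\begin{lemma}\label{l:est}
Under Condition~1 of Assumption~\ref{as:noise}, $z_n\to\bar z\in S$ and $\Phi_n\to0$ a.s.
If \eqref{e:EB} also holds, the three series above converge a.s., and
\begin{gather}
\|T_n-(z_n-\bar z-M_n)\|\leq I_n,\label{e:tel}\\
d_n+\delta_n+I_n+\|\Phi_n\|=\OP(\sigma_n),\qquad\|T_n\|=\OP(\rho_n),\qquad
\Gamma_n:=\sum_{k\geq n}\gamma_k(\bar z)=\OP(\rho_n^2),\label{e:orders}\\
(\forall s\in S)\qquad0\leq\sum_{k\geq n}\gamma_k(s)=\Gamma_n-\scal{T_n}{s-\bar z}.
\label{e:key}
\end{gather}
\end{lemma}

\begin{proof}
Let $s$ be $S$-valued, square integrable and $\FF_n$-measurable. Square the identity
$z_{n+1}-s+H_n=y_n-s-G_n-e_n$ and use $\|G_n\|^2\leq\gamma_n(s)/\mu$. This gives
\begin{equation}\label{e:fej}
\E\big[\|z_{n+1}-s\|^2+\|H_n\|^2+(2-\mu^{-1})\gamma_n(s)\,\big|\,\FF_n\big]
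\leq\|y_n-s\|^2+\E[\|e_n\|^2|\FF_n].
\end{equation}
We also have
\begin{gather*}
\|y_n-s\|^2\leq(1+\alpha_n)\|z_n-s\|^2+2\alpha_n\delta_n^2,\\
\|\Phi_n\|^2\leq2\|H_n\|^2+2\gamma_n(s)/\mu,\qquad
\delta_{n+1}^2\leq3(\alpha_n\delta_n^2+\|e_n\|^2+\|\Phi_n\|^2).
\end{gather*}
Put $Q_n(s)=\|z_n-s\|^2+\kappa\delta_n^2$ and
$\Lambda_n(s)=\gamma_n(s)+\|\Phi_n\|^2+\|e_n\|^2+\delta_{n+1}^2$. For a sufficiently small
$\kappa>0$ we obtain
\begin{equation}\label{e:lyap}
\E[Q_{n+1}(s)+\kappa\Lambda_n(s)|\FF_n]\leq(1+C\alpha_n)Q_n(s)+C\sigma_n^2(1+\|y_n\|^2).
\end{equation}
For deterministic $s$ we have $\|y_n\|^2\leq C(1+Q_n(s))$. Hence $Q_n(s)$ converges a.s.\ by
the Robbins--Siegmund theorem \cite{RS}, and $\sum_n\E\Lambda_n(s)<\infty$. Almost surely,
$\Phi_n,e_n,\delta_n\to0$, and $\|z_n-s\|$ converges for all $s$ in a countable dense subset
of $S$, hence for all $s\in S$. By \eqref{e:res} the cluster points of $(z_n)$ lie in $S$.
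So $z_n$ converges to a point $\bar z\in S$.

Fix $R$, and let $\chi_n$ be the indicator of $\{\sup_{k\leq n}\|z_k\|\leq R\}$, for
$n\leq\infty$. Since $\PP(\chi_\infty=1)\to1$ as $R\to\infty$, it suffices to prove the
remaining claims on $\{\chi_\infty=1\}$, with constants depending on $R$. Let
$q_n=Q_n(s_n)$. Then $q_{n+1}\leq Q_{n+1}(s_n)$, and
$\chi_{n+1}q_{n+1}\leq C\Lambda_n(s_n)$ by \eqref{e:EB} and \eqref{e:res}. Therefore
\[
(1+c)\,\E[\chi_{n+1}q_{n+1}]\leq(1+C\alpha_n)\E[\chi_nq_n]+C\sigma_n^2 .
\]
As $\alpha_n\to0$ and $\sigma_{n+1}/\sigma_n\to1$, we get $\E[\chi_nq_n]\leq C\sigma_n^2$.
It follows that $\E[\chi_n\|\Phi_n\|^2]\leq C\sigma_n^2$, by \eqref{e:lyap}, and that
$\E[\chi_\infty I_n]\leq C\sum_{k\geq n}\alpha_k\sigma_k\leq C\sigma_n$.

Next apply \eqref{e:lyap} at every step $k\geq n$, multiplied by $\chi_k$, with the same
point $s=s_n$. Summation and Fatou's lemma give
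\[
\E\Big[\chi_\infty\Big(\|\bar z-s_n\|^2+\sum_{k\geq n}\gamma_k(s_n)\Big)\Big]\leq C\rho_n^2 .
\]
The martingale series $\sum_{k\geq n}\chi_ke_k$ converges, and its second moment is at most
$C\rho_n^2$. Summing $\Phi_k=z_k-z_{k+1}-e_k+\alpha_k(z_k-z_{k-1})$ yields \eqref{e:tel} and
$\|T_n\|=\OP(\rho_n)$. Finally, \eqref{e:gam} gives
$\Gamma_n=\sum_{k\geq n}\gamma_k(s_n)+\scal{T_n}{s_n-\bar z}=\OP(\rho_n^2)$, as well as
\eqref{e:key}.
\end{proof}

\begin{lemma}\label{l:count}
Let $\varphi_n$ be $\FF_n$-measurable random continuous functions on $\NS$, and let
$\psi_n=\varphi_n(\xi_n)+\oP(1)$. Suppose that there are $K>0$ and events $E_n\in\FF_n$ with
$\liminf\PP(E_n)>0$ such that, on $E_n$ and for large $n$, $\varphi_n\geq2$ on some unit ball
of $\NS$ whose center has norm at most $K$. Then $\#\{k:n\leq k<2n,\ \psi_k\geq1\}$ is not
$\oP(n)$.
\end{lemma}

\begin{proof}
There are finitely many nonempty open sets $O_j\subset\NS$ such that each of these balls
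contains one of them. Put $\eta_n=\min_j\PP(\xi_n\in O_j|\FF_n)$. For every $\eta>0$,
\[
\PP(\varphi_n(\xi_n)\geq2)\geq\E[1_{E_n}\eta_n]\geq\eta\big(\PP(E_n)-\PP(\eta_n<\eta)\big).
\]
Since $\liminf\eta_n>0$ a.s., the lower limit of the right-hand side is positive for small
$\eta$. Hence $\liminf\PP(\psi_n\geq1)>0$. The count is at most $n$, and its expectation is
eventually at least $cn$, so it is not $\oP(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fb}]
Convergence is part of Lemma~\ref{l:est}.

(i): Suppose that $E=\{\bar z^1\in\rbd S_1,\ \chi_\infty=1\}$ has positive probability for
some $R$. On $E$, let $\mathcal C$ be the cone generated by $S_1-\bar z^1$, and let
$\mathcal C^*$ be its dual cone in $L_1$. The interior of $\mathcal C$ in $L_1$ is nonempty
and does not contain $0$. It meets $\mathcal C^*$: otherwise some nonzero $x\in L_1$ would
be nonnegative on $\mathcal C$ and nonpositive on $\mathcal C^*$, whence $x\in\mathcal C^*$
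and $\|x\|^2\leq0$. After scaling, we obtain $h\in L_1$ with
\[
0<\|h\|\leq1,\qquad\bar z+h\in S,\qquad(\forall s\in S)\ \ \scal h{s-\bar z}\geq0 .
\]
The admissible pairs $(\bar z,h)$ form a $\sigma$-compact set, so $h$ can be chosen as a
Borel function of $\bar z$. Set $h=0$ outside $E$. We have $\scal h{z_n-\bar z}\geq-d_n$,
and $\scal{T_n}h\leq\Gamma_n$ by \eqref{e:key}. Thus \eqref{e:tel} gives
\[
-\scal h{M_n}\leq\Gamma_n+d_n+I_n=\oP(\rho_n).
\]
Let $h_n=\E[h|\FF_n]$, which tends to $h$ a.s., and let
$X_n=\rho_n^{-1}\sum_{k\geq n}\chi_k\scal{h_n}{e_k}$. These variables are centered and
bounded in $L^2$, and $X_n=\rho_n^{-1}\scal h{M_n}+\oP(1)$. Their negative parts tend to
zero in probability, so $\E|X_n|\to0$.

Burkholder's inequality \cite[Theorem~3.1]{Bur} says that the square function of a real
martingale $(f_k)$ exceeds $\lambda$ with probability at most $3\sup_k\E|f_k|/\lambda$.
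It gives $\sum_{k\geq n}\chi_k\scal{h_n}{e_k}^2=\oP(\rho_n^2)$. We may replace $h_n$ by $h$,
since $\sum_{k\geq n}\chi_k\|e_k\|^2=\OP(\rho_n^2)$, and $\chi_kh=h$. Hence
$\psi_k=\scal h{\xi_k}$ is at least $1$ for only $\oP(n)$ indices $k\in[n,2n[$.

On the other hand, the projection $P_\NS h$ is nonzero on $E$. For large $K$,
Lemma~\ref{l:count} applies to $\varphi_n=\scal{h_n}\cdot$ and
$E_n=\{\|P_\NS h_n\|\geq3/K\}$. This is a contradiction.

(ii): Let $Z=S_2-\bar z^2$, a closed convex subset of $L_2$ containing $0$. The function
\[
t\mapsto\dist(t,\operatorname{cone}Z)+\sup\{\scal tu:u\in Z,\ \|u\|\leq1\}
\]
is continuous, nonnegative and positively homogeneous. A zero of it lies both in the
closure of $\operatorname{cone}Z$ and in its polar, and hence equals $0$. So the function
is at least $\|t\|/K_*$ for some finite $K_*$ depending on $\bar z$.

Let $t_n$ be the projection of $T_n$ onto $L_2$. The projection of $M_n$ is zero, and that
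of $s_n-\bar z$ is $s_n^2-\bar z^2\in Z$. By \eqref{e:tel},
$\|t_n-(s_n^2-\bar z^2)\|\leq d_n+I_n$. Therefore
\begin{gather}
\|t_n\|\leq K_*\Big(d_n+I_n+\sup_{u\in Z}\scal{T_n}u\Big),\label{e:t1}\\
\dist(z_n,S_1+\bar z^2)\leq2d_n+I_n+\|t_n\|.\label{e:t2}
\end{gather}
The supremum is at most $\Gamma_n$ by \eqref{e:key}, and (ii) follows from \eqref{e:orders}.

(iii): Put $h=\bar z^2-s^\circ$ and $\psi_k=\scal{\Phi_k}h/\sigma_k$. Then $\bar z-h\in S$,
and \eqref{e:gam} gives $\sigma_k\psi_k\leq\gamma_k(\bar z-h)$. By \eqref{e:key},
\[
\sum_{k\geq n}\sigma_k\max\{\psi_k,0\}\leq\Gamma_n+\scal{T_n}h=\OP(\rho_n).
\]
Consequently
\begin{equation}\label{e:few}
\#\{k:n\leq k<2n,\ \psi_k\geq1\}=\OP(\sqrt n).
\end{equation}
Let $h_n=s_n^2-s^\circ$ and $\varphi_n(\xi)=\scal{\Phi(y_n,\sigma_n\xi)}{h_n}/\sigma_n$.
Since $h_n\to h$ and $\|\Phi_n\|=\OP(\sigma_n)$, we have $\psi_n=\varphi_n(\xi_n)+\oP(1)$.

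Suppose that $\PP(\bar z^2\in\rbd S_2)>0$. By the assumed rate there is $K_0$ such that the
events
\[
E_n=\big\{\|z_n\|\leq K_0,\ \ \delta_n+\dist(z_n,S_1+\rbd S_2)\leq K_0\sigma_n\big\}
\]
satisfy $\liminf\PP(E_n)>0$. On $E_n$, let $s$ be a point of $S_1+\rbd S_2$ nearest to
$z_n$. Then $\|y_n-s\|\leq K_0\sigma_n$ and $\|h_n-(s^2-s^\circ)\|\leq K_0\sigma_n$. Given
$K$, for large $n$ take $e$ from \eqref{e:reach} with $R=K_0+1$ and $t=K\sigma_n$. Because
$\Phi$ is Lipschitz and $\Phi(s,0)=0$,
\[
\|\xi-e/\sigma_n\|\leq1\quad\Longrightarrow\quad\varphi_n(\xi)\geq cK-C-CK\sigma_n,
\]
where $c$ and $C$ depend on $K_0$ but not on $K$. Choose $K$ with $cK-C\geq3$. Then
Lemma~\ref{l:count} contradicts \eqref{e:few}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:1} and~\ref{t:2}]
We return to the original scalar product. Both choices of $U$ are positive definite because
$\varkappa<1$. The upper left block $U_{11}$ equals
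$(V^{-1}-D^*WD)^{-1}\preceq V/(1-\varkappa^2)$ in the first class and $V$ in the second.
So we may take $\mu=\beta/\|U_{11}\|>1/2$.

Let $S_1=\PS\times\{0\}$ and $S_2=\{0\}\times\DS$. The Lagrangian is constant on
$\PS\times\DS$, so $\scal{D(w-w')}{v-v'}=0$ for $w,w'\in\PS$ and $v,v'\in\DS$. Hence $L_1$
and $L_2$ are orthogonal in both metrics. Also $L_1\subset\NS$ and $L_2\subset\NS^\perp$.
Convergence and statement (i) now follow from Theorem~\ref{t:fb}. For (ii) and (iii) it
remains to verify \eqref{e:reach} and, when $a<1$, the rate $\OP(n^{-a})$.

Fix $v^\circ\in\ri\DS$ and let $s^\circ=(0,v^\circ)$. If a step produces $(w^+,v^+)$, and
$\nu\in\partial g^*(v^+)$ is the subgradient given by its dual proximity operators, then
\begin{equation}\label{e:dual}
\scal\Phi{(0,u)}=\scal{\nu-Dw^+}u\qquad(u\in\GG).
\end{equation}
When $f=0$, $D^*$ vanishes on $\DS-\DS$. For such $u$ we may therefore replace $w^+$ in
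\eqref{e:dual} by any point.

\emph{Step 1: a displacement of the multiplier is resisted.}
Let $s=(w,v)\in\PS\times\rbd\DS$ with $\|s\|\leq R$, and put $u=v-v^\circ$ and $h=(0,u)$.
Let $0<t\leq1$. The constants in Steps 1 and 2 do not depend on $s$ or $t$. The set $\DS$
contains a relative ball of some radius $r>0$ around $v^\circ$. A hyperplane supporting
$\DS$ at $v$ within its affine hull shows that $\dist(v+tu,\DS)\geq rt$. By \eqref{e:EB2},
$\|\Phi(s+th,0)\|\geq ct$. The exact step is nonexpansive in the metric $U^{-1}$ and fixes
$s$, so $\scal{\Phi(y,0)}{y-s}\geq c\|\Phi(y,0)\|^2$ for all $y$. Hence
\begin{equation}\label{e:resist}
\scal{\Phi(s+th,0)}h\geq ct .
\end{equation}

\emph{Step 2: a gradient error imitates the displacement.}
In case (iii), $\nu$ is constant. The step from $s$ with error $\epsilon=tD^*u$ has the same
$w^+$ as the exact step from $s+th$. By \eqref{e:dual} and \eqref{e:resist},
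$\scal{\Phi(s,\epsilon)}h\geq ct$.

In case (ii), \eqref{e:dual} equals $\sum_j\scal{\nu_j-D_jw}{u_j}$. By \eqref{e:resist}, in
the exact step from $s+th$ some term, say the $k$th, is at least $ct/m$. Since
$\nabla F(w)+D^*v=0$ and $D^*u=0$, the argument of the $k$th proximity operator in that
step is
\[
v_k+W_kD_kw+tu_k .
\]
In the step from $s$ with error $\epsilon$, it is $v_k+W_kD_kw-\lambda W_kD_kV\epsilon$,
with $\lambda=2$ in the first class and $\lambda=1$ in the second. As $D_k$ is surjective,
the two arguments coincide for some $\epsilon$ with $\|\epsilon\|\leq Ct$. For this
$\epsilon$ the $k$th term is again at least $ct/m$. The other terms cannot cancel it.
Indeed $D_jw\in\partial g_j^*(v_j^\circ)$, so monotonicity gives
\[
\scal{\nu_j-D_jw}{u_j}\geq\scal{\nu_j-D_jw}{v_j-v_j^+}\geq-Ct^2 .
\]
The last inequality holds because both factors are Lipschitz in $\epsilon$ and vanish at
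$\epsilon=0$. In both cases \eqref{e:reach} follows after rescaling $t$.

\emph{Step 3: the rate for the special penalties.}
Now let $h=(0,\bar v-v^\circ)$. We claim that a.s., for every $\eta>0$ and all large $n$,
\begin{equation}\label{e:nodrift}
(\forall v\in\DS)\qquad\scal{\Phi_n}{(0,v-\bar v)}\leq\eta\scal{\Phi_n}h .
\end{equation}
Granting this, summation bounds the supremum in \eqref{e:t1} by $\eta\|h\|\|t_n\|$, with
norms taken in the metric $U^{-1}$. For small $\eta$ we get $\|t_n\|\leq2K_*(d_n+I_n)$
eventually, and \eqref{e:t2} gives the rate $\OP(n^{-a})$.

To prove the claim, recall that a polyhedral convex function $\phi$ satisfies
$\partial\phi(x')\subset\partial\phi(x)$ for $x'$ near $x\in\operatorname{dom}\phi$. In
case (ii), put $\omega_{k,n}(v)=\scal{\nu_{k,n}-D_k\bar w}{v_k-\bar v_k}$. By
\eqref{e:dual} it suffices to show that
$\omega_{k,n}(v)\leq-\eta\,\omega_{k,n}(v^\circ)$ for each $k$.
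\begin{itemize}
\item If $g_k$ is polyhedral, then eventually $\nu_{k,n}\in\partial g_k^*(\bar v_k)$. Since
$D_k\bar w\in\partial g_k^*(v_k)$, monotonicity gives $\omega_{k,n}\leq0$ on all of $\DS$.
\item If $g_k^*$ is the indicator of a strictly convex body and $v_k^\circ$ lies on its
boundary, then $v_k^\circ$ is an extreme point. As $v^\circ\in\ri\DS$, the $k$th block is
constant on $\DS$, and $\omega_{k,n}=0$.
\item If instead the body contains a ball of radius $r$ around $v_k^\circ$, then
$D_k\bar w=0$. Put $\varepsilon_n=\|v_{k,n+1}-\bar v_k\|$, which tends to $0$. Since
$\nu_{k,n}$ is normal to the body at $v_{k,n+1}$,
\[
\omega_{k,n}(v)\leq\varepsilon_n\|\nu_{k,n}\|,\qquad
-\omega_{k,n}(v^\circ)\geq(r-\varepsilon_n)\|\nu_{k,n}\|.
\]
\end{itemize}
In case (iii), since $\Phi_n\to0$, the subgradients of $f$ at $w_{n+1}$ given by the primal
steps tend to $\bar x=-\nabla F(\bar w)-D^*\bar v$. As $f^*$ is polyhedral, eventually
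$w_{n+1}\in\partial f^*(\bar x)$. For $v\in\DS$ we have
$\bar w\in\partial f^*(\bar x-D^*(v-\bar v))$. Since $\nu=D\bar w$, monotonicity gives
\[
\scal{\Phi_n}{(0,v-\bar v)}=-\scal{w_{n+1}-\bar w}{D^*(v-\bar v)}\leq0 .
\]
This applies to $v^\circ$ too, and \eqref{e:nodrift} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:EB}]
(i): The graph of $A+B$ is a finite union of polyhedra. By \cite{Rob} there are $C,c>0$
such that $\dist(z,S)\leq C\|x\|$ whenever $x\in(A+B)z$ and $\|x\|\leq c$. For $\|x\|>c$ and
bounded $z$ the bound is trivial.

(ii): A Euclidean norm is the nuclear norm of a column. Let $M=\sum_i\tau_ia_ib_i^\top$,
with $\tau_i>0$, be a singular value decomposition, and let $X$ have operator norm at most
$1$. Let $\Pi,\Pi'$ project onto the orthogonal complements of the $a_i$ and of the $b_i$.
Then $X'=\sum_ia_ib_i^\top+\Pi X\Pi'$ belongs to $\partial\|\cdot\|_*(M)$, it is symmetric
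if $M$ and $X$ are, and
\[
\|X-X'\|^2\leq\sum_i\big(\|Xb_i-a_i\|^2+\|X^\top a_i-b_i\|^2\big)
\leq4\sum_i(1-a_i^\top Xb_i)\leq C\big(\|M\|_*-\scal MX\big).
\]
Now let $x\in(A+B)z$ with $z=(w,v)$, let $s=(\bar w,v')$ be the projection of $z$ onto $S$,
and put $d=\|z-s\|$. Applying the last estimate to each $D_k\bar w$, we obtain
\[
\|x\|d\geq\scal x{z-s}\geq c\|w-\bar w\|^2+\scal{D\bar w}{v'-v}
\geq c\|w-\bar w\|^2+c\dist(v,\partial g(D\bar w))^2 .
\]
If an affine subspace meets the relative interior of a closed convex set, then on bounded
sets the distance to their intersection is at most a constant times the sum of the two
distances \cite{BBL}. Apply this to $\DS$, and use
$\|D^*v+\nabla F(\bar w)\|\leq\|x\|+C\|w-\bar w\|$. We get $d\leq C(\|x\|+\sqrt{\|x\|d})$,
hence $d\leq C\|x\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
The constants do not depend on $n_0$ or $z_0$. Fix $a'\in\left]2a-1,a\right[$ and put
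$\epsilon_n=\sigma_n\xi_n$. Gaussian tail bounds, and the strong law of large numbers on
the blocks $j<k+n_0\leq2j$, show that for some $c_0>0$ the event
\begin{equation}\label{e:good}
(\forall n\geq0)\qquad\|\epsilon_n\|\leq(n+n_0)^{-a'},\qquad
\sum_{k>n}(\epsilon_k^{12})^2\geq c_0(n+n_0)^{1-2a}
\end{equation}
has probability tending to $1$ as $n_0\to\infty$. We show that $\bar z=z^*$ on this event
when $n_0$ is large.

The set $S$ is bounded. By \eqref{e:fej} without errors and by \eqref{e:EB2}, the exact step
contracts the distance to $S$ by a factor $q<1$ as long as this distance is at most $1$.
Thus $d_{n+1}\leq qd_n+C\|\epsilon_n\|$ when $d_n\leq1$, and by induction
\begin{equation}\label{e:dn}
d_n\leq C(n+n_0)^{-a'}\qquad(n\geq0).
\end{equation}
Write $v_n=(X_n,p_n)$, and put
\[
Y_n=\diag(2,-p_n)-X_n-\epsilon_n,\qquad Z_n=X_n+\tfrac14Y_n .
\]
Then $X_{n+1}$ is obtained by clipping the eigenvalues of $Z_n$ to $[-1,1]$, and $p_{n+1}$
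by clipping $p_n+\frac14Y_n^{22}$ to $[-\frac12,\frac12]$. By \eqref{e:good} and
\eqref{e:dn}, $Z_n$ is within $\frac18$ of a matrix $\diag(\frac54,-p)$ with
$|p|\leq\frac12$. Only its larger eigenvalue is clipped, so
\[
X_{n+1}=Z_n-\lambda_nx_nx_n^\top,\qquad\lambda_n\geq\tfrac18,
\]
where $x_n$ is a corresponding unit eigenvector. Let $b_n$ be the second coordinate of
$x_n$. Both $Z_n$ and $X_{n+1}$ have the form $\tau\Id+\tau'x_nx_n^\top$ with
$0\leq\tau'\leq2$, so their off-diagonal entries are at most $2|b_n|$ in absolute value.
Since $\epsilon_n^{12}=3X_n^{12}-4Z_n^{12}$,
\begin{equation}\label{e:bn}
|\epsilon_n^{12}|\leq6|b_{n-1}|+8|b_n|\qquad(n\geq1).
\end{equation}
Let $\theta_n=X_n^{22}-p_n$. The terms $Y_n^{22}$ cancel in its increment, and
\[
\theta_{n+1}\leq\theta_n-b_n^2/8\qquad\text{unless }p_{n+1}=\tfrac12 .
\]
Suppose that $\bar p=\lim p_n<\frac12$. Let $N$ be the last index with $p_N=\frac12$, or
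$N=0$ if there is none. Then $\theta_N\leq-1+C(N+n_0)^{-a'}$, by \eqref{e:dn} in the first
case and by the choice of $z_0$ in the second. Using \eqref{e:bn} and \eqref{e:good},
\[
-1<-2\bar p=\lim_n\theta_n\leq\theta_N-\tfrac18\sum_{n\geq N}b_n^2
\leq-1+C(N+n_0)^{-a'}-c(N+n_0)^{1-2a}.
\]
Since $a'>2a-1$, this is impossible for large $n_0$. Hence $\bar p=\frac12$, that is,
$\bar z=z^*$.
\end{proof}

\end{document}
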